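# Who Should Commit First? The Receiver's Guarantee under Every Commitment Order in Persuasion Contests with Independent Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When partially informed senders signal sequentially, they need not commit in the order in which they signal. Su and Subramanian showed with two senders that the commitment order can change payoffs, and asked which order the receiver should choose. We give a worst-case answer for selection contests. Each of $n$ senders knows only her own quality and wants to be selected, qualities are independent and nonnegative, and the receiver selects $k$ senders. The *lag* $L$ of an order is the largest number of places by which a sender's commitment trails her signal. For every order, the receiver's share of the full-information payoff, in the worst case over priors and subgame perfect equilibria, is $\Theta(\min\{1,k/L\})$, with absolute constants. If each sender commits just before she signals and $n\ge 2k$, the guarantee tends to $1/2$ as $k\to\infty$, and no order does better. With identical senders this timing guarantees a share tending to one as $k\to\infty$. In contrast, if $k=o(n/\log^2 n)$ and tie-breaking may depend on the commitments, almost every order has an i.i.d. prior and an equilibrium with a vanishing share.

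## 1 Introduction

In Bayesian persuasion [9], a sender influences a decision by committing to an experiment. With several senders, the receiver hopes that competition will make the experiments informative [5]. She may be unable to offer payments or to commit to a decision rule, but she can often set the order in which the senders register their experiments.

Su and Subramanian [13] separated this order from the order of the signals. A sender who signals late but commits early can make her experiment depend on earlier signals, and can use this dependence as a threat. They gave conditions for the order to matter with two senders and raised the question of the optimal order. In each of their examples comparing the two orders, the receiver prefers the second signaller to commit first.

We study their question for any number of senders in a standard model of competition under partial information: each sender knows her own independent quality and wants to be selected [1, 2, 3]. There are $n!$ commitment orders, each defining a different multilevel game. We show that one statistic of the order determines the receiver's worst-case guarantee up to a constant factor.

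### 1.1 Motivating Example

**Example.** An agency will fund one of $n$ laboratories. Pilot studies are run in the fixed schedule $1,\dots,n$. Each laboratory publicly registers its protocol in advance, and a protocol may depend on the results of earlier pilots. Consider two departures from registering in schedule order:

- Laboratory $n$ registers first.
- Laboratory $1$ registers last.

Each departure moves one laboratory and reverses $n-1$ pairs. After the first, every equilibrium still gives the agency a constant share of its full-information payoff. After the second, its guarantee is at most $1/(n-1)$. It could guarantee $1/n$ without reading any pilot study.

***Contributions:*** For selection contests with independent nonnegative qualities, we prove the following.

1. Every order of lag $L$ has a guarantee between $\frac1{500}\min\{1,k/L\}$ and $\min\{1,k/L\}$ (Theorem 1).
2. Asking each sender to commit just before she signals guarantees $\frac12-o(1)$ as $k\to\infty$, and $1-o(1)$ with identical senders. For $n\ge2k$, no order guarantees more than $\frac12$ over all priors (Theorem 2).
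3. If $k=o(n/\log^2n)$, almost every order has a vanishing guarantee even with identical senders (Theorem 3). This construction uses a prior that depends on $n$, $k$ and the order, and tie-breaking that depends on the commitments.

### 1.2 Literature Review

The question and the timing come from Su and Subramanian [13]. Their receiver guesses the state, and their two senders have general preferences. Li and Norman [10] study fully informed senders who commit in signalling order. Hinnosaar [8] optimizes the timing of contests with costly efforts. Our criterion is a sequential price of anarchy [11] applied to the receiver's payoff.

Selection contests with simultaneous moves are analyzed by Boleslavsky and Cotton [3] and Au and Kawai [1]. The closest quantitative result is by Banerjee, Munagala, Shen and Wang [2], who bound the price of anarchy of the simultaneous game by $22.19$, allowing more general sender utilities than ours. There, a deviating sender's rivals cannot react to her. Tang, Xu, Zhang and Zhu [14] obtain constant guarantees when senders signal sequentially and the receiver commits to a threshold. We use their pooling tests and a similar prophet-inequality bound on the first best. Neither paper varies the commitment order.

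Our threats borrow an idea from competing mechanisms [4, 15]: a player who observes the commitments can report a deviation and so trigger a punishment. We also use the existence and approximation theory for continuous games of perfect information [6, 7].

## 2 Problem Formulation

There are senders $S_1,\dots,S_n$, indexed by signalling order, and one receiver. Fix $1\le k\le n$.

**Assumption 1.** The qualities $v_1,\dots,v_n$ are independent, nonnegative and finitely supported, and are not all identically zero. Sender $S_i$ observes only $v_i$. We write $\mu_i=\mathbb E v_i$.

**Assumption 2.** The receiver selects exactly $k$ senders and obtains the sum of their qualities. A sender obtains $1$ if selected and $0$ otherwise.

### 2.1 Procedure of the game

Signals belong to a finite set $\Omega$ with $|\Omega|\ge3$. Our bounds do not depend on its size. A *commitment order* is a permutation $\pi$, where $\pi(i)$ is the time at which $S_i$ commits.

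1. The senders commit publicly in the order $\pi$. A commitment $\Gamma_i$ maps $v_i$ and the earlier signals $\omega_{<i}$ to a distribution on $\Omega$.
2. Nature draws the qualities.
3. For $i=1,\dots,n$, the public signal $\omega_i$ is drawn from $\Gamma_i(\cdot\mid v_i,\omega_{<i})$.
4. The receiver selects $k$ senders.

The *aligned order* is $\pi(i)=i$. The *reverse order* is $\pi(i)=n+1-i$.

### 2.2 Receiver's best response

The likelihood of a signal profile is $\prod_i\Gamma_i(\omega_i\mid v_i,\omega_{<i})$. By independence, the posterior mean $Y_i=\mathbb E[v_i\mid\omega]$ depends only on $\Gamma_i$ and $\omega_{\le i}$. The receiver selects $k$ senders with the largest $Y_i$.

Tie-breaking is part of the equilibrium, as in [12]. It may be random and may depend on the commitments. Section 5.1 discusses fixed rules.

### 2.3 Assumption on commitments

Commitments are executed as written. We do not impose the permutation-free convention of [13], under which the second signaller may relabel the first signaller's tokens after both have committed.

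### 2.4 Objective of the receiver

Treat the receiver as a final player who chooses a randomized selection for each signal profile. An *equilibrium* is a pure subgame perfect equilibrium of this game. In an *$\varepsilon$-equilibrium*, no mover can gain more than $\varepsilon$ at any history. The following is standard [6, 7], and we include a proof in Appendix A.1.

**Lemma 1.** *Every subgame has an equilibrium. A play that is generated by an $\varepsilon$-equilibrium for every $\varepsilon>0$ is generated by an equilibrium.*

Let $W$ be the receiver's expected payoff, and let $\mathrm{OPT}$ be the expected sum of the $k$ largest qualities.

**Definition 1.** The *guarantee* $\rho_k(\pi)$ is the infimum of $W/\mathrm{OPT}$ over all priors satisfying Assumption 1 and all equilibria. The *lag* of $\pi$ is
$$L(\pi)=\max_i\,(\pi(i)-i).$$

## 3 When the Commitment Order Hurts: Credible Threats

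If $S_e$ attains the lag $L$, then at least $L$ senders commit before her and signal after her. She observes their commitments, and their experiments can depend on her signal. This lets her enforce an agreement among them.

**Proposition 1.** *Suppose $L=L(\pi)\ge k$. For every $\varepsilon>0$, there are a prior and an equilibrium in which no information is revealed and $W/\mathrm{OPT}\le k/L+\varepsilon$.*

The proof is in Appendix A.3. Each of the $L$ senders commits to be silent if $S_e$ reports that all is well, and to compete otherwise. Under silence, a lottery gives each of them her competitive payoff. Sender $S_e$ is too weak to be selected, so she loses nothing by reporting a deviation.

## 4 General Results on the Receiver's Guarantee

### 4.1 General result: every commitment order

Up to a constant factor, the agreement in Proposition 1 is the worst that can happen. We read $k/0$ as $\infty$.

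**Theorem 1.** *Under Assumptions 1 and 2, for all $n$, $k$ and $\pi$,*
$$\frac1{500}\min\Big\{1,\frac{k}{L(\pi)}\Big\}\;\le\;\rho_k(\pi)\;\le\;\min\Big\{1,\frac{k}{L(\pi)}\Big\}.$$

Thus a family of orders guarantees a constant share if and only if its lag is $O(k)$. In particular, the aligned order is optimal up to a constant factor. The receiver always obtains at least $\frac kn\sum_i\mu_i\ge\frac kn\mathrm{OPT}$, so for $k<n$ the reverse order has a guarantee between $k/n$ and $k/(n-1)$.

The difficulty in the lower bound is that a deviation can change every later commitment and trigger threats in earlier ones. A deviator faces three kinds of rivals. Some cannot react at all, and their posteriors are controlled by $W$. At most $L$ have already committed but can still react. The rest have yet to commit.

We bound the threat from the last group by what its members earn in equilibrium. A sender who adds much to that threat could also secure a large selection probability for herself, and these probabilities sum to $k$. The proof is in Appendix A.4.

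### 4.2 General result: the sharp constant with many winners

In the *just-in-time game*, $S_i$ announces her experiment after the experiments and signals of $S_1,\dots,S_{i-1}$ are public, and before she learns $v_i$. Choices must be optimal at every history whose signals have positive probability under the announced experiments. Equilibria exist (Appendix A.1).

Each such equilibrium is also an equilibrium of the aligned order. Let every sender attach to each signal history the experiment she would announce there. Her payoff is then a sum over signal histories, and each term is maximized. Hence Theorem 1 applies to this game as well.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $k\ge3$ and $\varepsilon_k=7(\ln k/k)^{1/4}$. Every equilibrium of the just-in-time game satisfies*
$$W\ge\tfrac12(1-\varepsilon_k)\,\mathrm{OPT}.$$
*If the qualities are identically distributed, it satisfies $W\ge(1-\varepsilon_k)\,\mathrm{OPT}$.*

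*(b) If $n\ge2k$, then for every $\varepsilon>0$ there is a prior under which every equilibrium of every order has $W\le(\frac12+\varepsilon)\,\mathrm{OPT}$.*

For part (a), consider the posterior level at which the senders could just fill $k$ positions. If play falls well short of this level, the remaining senders can together secure more positions than are left, which is impossible. The proof is in Appendix A.5.

### 4.3 General result: identical senders

Proposition 1 uses a sender with nothing at stake. The guarantee can also vanish when all senders are identical contenders.

**Theorem 3.** *Let $S_e$ commit last, and suppose $d=n-e\ge1$ senders signal after her. There are i.i.d. binary qualities and an equilibrium, with commitment-dependent tie-breaking, such that*
$$\frac W{\mathrm{OPT}}\le\frac{130\sqrt{kn}\,\ln n}{d}.$$

In a uniformly random order, $d$ is uniform on $\{0,\dots,n-1\}$. So if $k=o(n/\log^2n)$, the bound tends to zero for the reverse order and for all but a vanishing fraction of orders. If also $k\to\infty$, the same senders give the receiver a share tending to one in every just-in-time equilibrium.

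The proof, in Appendix A.6, uses two punishments. After an early deviation, many later committers reveal their qualities in their own interest. After a late deviation, $S_e$ uses her losing signal to trigger tests to which others are already committed.

## 5 Discussion

### 5.1 Silence under a fixed tie-breaking rule

The lower bounds use only that the receiver selects the $k$ highest posteriors. Proposition 1 also has a version for any tie-breaking rule that depends only on posteriors, with approximate equilibria and a larger alphabet.

In its proof, start from an $\varepsilon$-equilibrium of the auxiliary game under that rule. Give $S_e$ one additional signal for each set of $k$ members, and let her draw the lottery on the equilibrium path. The named members run tests that lift their posteriors slightly above the common mean with probability at least $1-\varepsilon$. The others stay silent. Each member loses at most $\varepsilon$, so this is a $2\varepsilon$-equilibrium, and its share is arbitrarily close to $k/L$.

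We make no corresponding claim for Theorem 3.

### 5.2 Comparison to simultaneous commitments

Simultaneous commitment and signalling guarantee a constant share [2]. By Theorem 1, sequential play retains a constant share exactly when the lag is $O(k)$. Early submissions matter only through the delay they impose on others: moving one sender to the front raises the lag by at most one.

### 5.3 Remaining challenges

The constant $500$ is not optimized. We do not know whether Theorem 2(a) extends to all equilibria of the aligned order. Correlated qualities and multi-sender versions of the permutation-free convention are not covered by our results.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Each player moves once and chooses from a compact set. Payoffs are polynomial in the choices. Backward induction, with an $\varepsilon$-optimal choice at each history, produces an $\varepsilon$-equilibrium.

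For a history $h$, let $P(h)$ consist of the limits of plays $z^m$, where $z^m$ is generated by an $\varepsilon_m$-equilibrium of a subgame $h^m$, with $h^m\to h$ and $\varepsilon_m\to0$. By compactness, $P(h)$ is nonempty. It suffices to show that every $z\in P(h)$ is an equilibrium play at $h$.

Induct on the number of remaining moves. Let $a$ be the next action in $z$, so that $z\in P(h,a)$. For $a'\ne a$, the plays generated from $(h^m,a')$ have a limit point $z'\in P(h,a')$. By continuity, the mover weakly prefers $z$ to $z'$. By induction, $z$ and all the plays $z'$ are equilibrium plays of their subgames. Combining these equilibria with the choice $a$ proves the claim.

For the just-in-time game, let a play be the tree listing the choice made after every continuation of the signals, and weight payoffs by the probability of the current signal history. Payoffs are again continuous, and the same induction applies at each successor history. ∎

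### A.2 Pooling tests

For $x>0$, call a function $\phi$ from the support of $v_i$ to $[0,1]$ *feasible at $x$* if $\mathbb E[(v_i-x)\phi(v_i)]\ge0$. Maximizing over such functions, define
$$q_i(x)=\max\mathbb E[\phi(v_i)],\qquad a_i(x)=\max\mathbb E[v_i\phi(v_i)].$$
Both are nonincreasing in $x$. The *$x$-test* announces "pass" with probability $\phi(v_i)$, where $\phi$ attains $q_i(x)$, and "fail" otherwise. It ignores earlier signals. It passes with probability $q_i(x)$, and a pass gives $Y_i\ge x$.

**Lemma 2.** *For every $x>0$:*

*(a) $a_i(x)=xq_i(x)+(\mu_i-x)_+\le\mu_i$.*

*(b) $\mathrm{OPT}\le kx+\sum_i a_i(x)$.*

*(c) Under any commitments, $\mathbb P(Y_i\ge x\mid\omega_{<i})\le q_i(x)$.*

*Proof.* (a) If $x\le\mu_i$, then $\phi\equiv1$ attains both maxima. Let $x>\mu_i$. Feasibility gives $xq_i(x)\le a_i(x)$. Conversely, raise a maximizer for $a_i(x)$ continuously towards $1$ until its constraint binds. The resulting $\phi$ gives $a_i(x)\le\mathbb E[v_i\phi]=x\mathbb E\phi\le xq_i(x)$.

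(b) Any $k$ qualities sum to at most $kx+\sum_iv_i\mathbf 1\{v_i\ge x\}$, and $\mathbf 1\{v_i\ge x\}$ is feasible.

(c) Since $v_i$ is independent of $\omega_{<i}$, the function $v\mapsto\mathbb P(Y_i\ge x\mid v_i=v,\omega_{<i})$ is feasible. ∎

### A.3 Proof of Proposition 1

Choose $e$ with $\pi(e)-e=L$, and a set $C$ of $L$ senders who commit before $S_e$ and signal after her. Fix a small $\delta>0$. Each member of $C$ has quality $1$ with probability $\delta$, and $\delta^2$ otherwise. Nonmembers, including $S_e$, have quality $0$. As $L\ge k$, nonmembers obtain zero in every subgame.

Fix distinct signals $\alpha,\beta$. Let $G_0$ be the game among the members and the receiver in which all nonmembers send $\alpha$. By Lemma 1 it has an equilibrium $s$. Let $\nu$ be the distribution of the selected set under $s$. Any member's commitment in the full game restricts to a commitment in $G_0$.

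As long as no nonmember has deviated, prescribe the following.

- Nonmembers other than $S_e$ commit to send $\alpha$.
- At signal histories where all earlier nonmembers sent $\alpha$, a member commits as $s$ prescribes, given the restrictions of the earlier members' commitments. At other signal histories she sends a constant signal.
- $S_e$ commits to send $\beta$ if nobody has deviated, and $\alpha$ otherwise.
- If nobody has deviated, the receiver draws the selected set from $\nu$. Otherwise she follows $s$.

After the first deviation by a nonmember, play any equilibrium of the resulting subgame.

Nonmembers are always indifferent. After a member deviates, play follows $s$ in a subgame of $G_0$, so it is sequentially rational. On the equilibrium path, all members are silent and have equal posteriors, so drawing from $\nu$ is optimal. Each member then receives her payoff under $s$. A deviation gives her the payoff of the corresponding choice in $G_0$, which is no larger.

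This is therefore an equilibrium. It has $W\le k(\delta+\delta^2)$, while $\mathrm{OPT}\ge1-(1-\delta)^L$. The ratio of these bounds tends to $k/L$ as $\delta\to0$. ∎

### A.4 Proof of Theorem 1

The upper bound follows from Proposition 1 and $W\le\mathrm{OPT}$.

For the lower bound, fix an equilibrium. Let $u_i$ be the selection probability of $S_i$, so $\sum_iu_i=k$. Let $i_t$ be the sender who commits at time $t$, and let $M$ be the sum of the $L$ largest prior means.

The $k$ largest prior means sum to at most $W$. In particular $W>0$, and fewer than $k$ prior means exceed $W/k$. Hence
$$M\le W\max\{1,L/k\},\qquad \sum_i(\mu_i-W/k)_+\le W.\tag{1}$$

**Step 1: what a sender can secure.** We claim that for all $t$ and $x>0$,
$$u_{i_t}\ \ge\ q_{i_t}(x)\left(1-\frac{W+M+\sum_{s>t}a_{i_s}(x)}{kx}\right).\tag{2}$$
Write $i=i_t$, assume $q_i(x)>0$, and let $S_i$ deviate to the $x$-test. Put $e=\min\{i_s:s\ge t\}$. Her rivals fall into three groups.

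*Senders $1,\dots,e-1$.* They all committed before time $t$, so their posteriors have the same joint law as in equilibrium. These posteriors are independent of the test. Let $A$ count those that are at least $x$. In equilibrium, $x\min\{k,A\}$ is at most the sum of the $k$ largest posteriors. Thus $\mathbb E\min\{k,A\}\le W/x$.

*Other earlier committers.* There are $(t-1)-(e-1)\le\pi(e)-e\le L$ of them, so their prior means sum to at most $M$.

*Later committers.* These are the senders $i_s$ with $s>t$.

For $j$ in either of the last two groups,
$$\mathbb P(Y_j\ge x\mid S_i\text{ passes})\le q_j(x)\le a_j(x)/x\le\mu_j/x.$$
For $j>i$, the first inequality is Lemma 2(c). For $j<i$, it also uses the independence of the test from $\omega_{\le j}$.

Let $N$ count the senders in these two groups with $Y_j\ge x$. If $S_i$ passes but is not selected, then $\min\{k,A\}+N\ge k$. Markov's inequality, conditional on passing, gives (2).

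**Step 2: the total threat is bounded.** Define, for $t=n,\dots,1$,
$$B_n=W+M,\qquad x_t=2B_t/k,\qquad B_{t-1}=B_t+a_{i_t}(x_t).$$
For $s>t$ we have $x_s\le x_t$, so
$$W+M+\sum_{s>t}a_{i_s}(x_t)\le W+M+\sum_{s>t}a_{i_s}(x_s)=B_t.$$
Applying (2) at $x_t$ gives $q_{i_t}(x_t)\le2u_{i_t}$. By Lemma 2(a) and $x_t\ge W/k$,
$$B_{t-1}\le B_t\Big(1+\frac{4u_{i_t}}k\Big)+(\mu_{i_t}-W/k)_+.$$
The product of the factors $1+4u_i/k$ is at most $\exp(4)$. With (1), this gives $B_0\le\exp(4)(2W+M)$.

**Step 3: the first best.** Let $x_0=2B_0/k$, which is at least every $x_t$. By Lemma 2(b) and (1),
$$\mathrm{OPT}\le kx_0+\sum_ta_{i_t}(x_t)\le3B_0\le9\exp(4)\,W\max\{1,L/k\}.$$
Finally, $9\exp(4)<500$. ∎

### A.5 Proof of Theorem 2

**Part (a).** Let $\delta=\sqrt{\ln k/k}$, so that $\varepsilon_k=7\sqrt\delta$ and $\delta k\ge1$. We may assume $\varepsilon_k<1$. Put
$$K=(1-\delta)k,\qquad x^*=\inf\Big\{z>0:\sum_iq_i(z)\le K\Big\},$$
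$$H=\{i:\mu_i>x^*\},\qquad D=\sum_{i\in H}(\mu_i-x^*).$$
Members of $H$ have $q_i(z)=1$ for $z$ just above $x^*$, so $|H|\le K$. Lemma 2(a,b), with $z\downarrow x^*$, gives
$$\mathrm{OPT}\le2kx^*+D.\tag{3}$$
We will prove
$$W\ge(1-\varepsilon_k)kx^*+D.\tag{4}$$
If $x^*=0$, selecting a superset of $H$ proves (4). Otherwise fix $0<x<x^*$ and let $y=(1-\sqrt\delta)x$.

*Step 1: conditional guarantees.* Let $\mathcal F_t$ be the information after $t$ signals, and let $U_i$ indicate that $S_i$ is selected. Define
$$A_t(z)=\#\{j\le t:Y_j\ge z\},\qquad V_t(z)=A_t(z)+\sum_{j>t}q_j(z).$$
Let $\xi_j(z)$ be auxiliary independent Bernoulli variables with means $q_j(z)$. By Lemma 2(c), from any history and under any play, the future indicators $\mathbf 1\{Y_j\ge z\}$ can be coupled below such variables. Since $S_i$ can use the $z$-test,
$$\mathbb E[U_i\mid\mathcal F_{i-1}]\ge q_i(z)s_i(z),\quad\text{where } s_i(z)=\mathbb P\Big(A_{i-1}(z)+\sum_{j>i}\xi_j(z)<k\,\Big|\,\mathcal F_{i-1}\Big).\tag{5}$$

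By the Chernoff bound, a sum of independent Bernoulli variables with mean at most $K$ reaches $k$ with probability at most $\exp(-\delta^2k/2)\le\delta$. So on the event $V_t(z)\le K$,
$$\mathbb P(A_n(z)\ge k\mid\mathcal F_t)\le\delta,\qquad \mathbb E[1-s_i(z)\mid\mathcal F_t]\le\delta\quad(i>t).\tag{6}$$

*Step 2: counting positions.* Let $\sigma$ be the first time with $V_t(x)\le K$, and $\tau$ the first time with $V_t(y)\le K$. Each is $\infty$ if there is no such time. Then $\sigma\le\tau$. Both processes start above $K$ and fall by at most one per step.

Condition on $\mathcal F_t$ with $\sigma=t$. For $i>t$, apply (5) at level $x$ when $\tau\ge i$, and at level $y$ when $\tau<i$. Using (6) at time $t$ in the first case and at time $\tau$ in the second,
$$\mathbb E[U_i\mid\mathcal F_t]\ge q_i(x)\big(\mathbb P(\tau\ge i\mid\mathcal F_t)-\delta\big)+(1-\delta)q_i(y)\,\mathbb P(\tau<i\mid\mathcal F_t).$$
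By (6), each $j\le t$ with $Y_j\ge x$ is selected with conditional probability at least $1-\delta$.

Put $\Delta=\sum_{i>\tau}(q_i(y)-q_i(x))$. Summing over senders and using $\sum_{i>\tau}q_i(y)\le k$ gives
$$k\ge(1-\delta)V_t(x)+\mathbb E[\Delta\mid\mathcal F_t]-\delta k.$$
Since $(1-\delta)V_t(x)\ge(1-\delta)(K-1)\ge(1-3\delta)k$, we get $\mathbb E[\Delta\mid\mathcal F_t]\le4\delta k$. If $\sigma=\infty$, then $\Delta=0$. Thus $\mathbb E\Delta\le4\delta k$.

If $\mu_i<y$, then Lemma 2(a) and the monotonicity of $a_i$ give $xq_i(x)\le yq_i(y)$. Hence $q_i(y)-q_i(x)\ge\sqrt\delta\,q_i(y)$. It follows that
$$R=\sum_{i>\tau:\ \mu_i<y}q_i(y)\quad\text{satisfies}\quad\mathbb ER\le4\sqrt\delta\,k.$$

*Step 3: a selection rule.* At time $T=\min\{\tau,n\}$, at least $V_T(y)-R\ge K-1-R$ senders have $\mathbb E[v_i\mid\mathcal F_T]\ge y$. The receiver could select $H$, add as many of these senders as fit, and fill any remaining positions arbitrarily. Therefore
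$$W\ge\sum_{i\in H}\mu_i+y\,(K-1-\mathbb ER-|H|)\ge D+(1-\sqrt\delta)(1-6\sqrt\delta)\,kx.$$
Letting $x\uparrow x^*$ proves (4). Together with (3), this gives the first claim.

Now suppose the qualities are identically distributed. Let $\phi(v)$ be the probability that a sender of quality $v$ is among the $k$ best, with uniform tie-breaking. By symmetry, $\mathbb E\phi=k/n$. For $z>x^*$ we have $q_i(z)\le K/n<k/n$, so $\phi$ is not feasible at $z$. Thus $\mathrm{OPT}=n\,\mathbb E[v_i\phi(v_i)]<kz$. Hence $\mathrm{OPT}\le kx^*$, and (4) gives the second claim.

**Part (b).** Fix a small $\gamma>0$. Let $k$ risky senders have quality $1/\gamma$ with probability $\gamma$, and $0$ otherwise. Let $k$ safe senders have quality $1-\gamma$, and let all others have quality $0$.

A silent risky sender has posterior $1$, which at most $k-1$ rivals can reach. She can therefore guarantee selection. So every equilibrium selects all the risky senders, and $W=k$. Pairing each risky sender with a safe one gives $\mathrm{OPT}\ge k(1+(1-\gamma)^2)$. Let $\gamma\to0$. ∎

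### A.6 Proof of Theorem 3

Set
$$p=\frac{64k\ln n}d,\qquad r=\frac14\sqrt{\frac kn},\qquad f=\frac p{2r}=\frac{128\sqrt{kn}\ln n}d,\qquad\eta=n^{-2}.$$
If $f\ge1$, any nondegenerate binary prior and any equilibrium satisfy the bound. Assume $f<1$. Then $n>100$, $p\le f/2$, $p/2<r$, $d>2k$ and $2\eta<p$.

Let the qualities be Bernoulli with mean $p$. The Chernoff bound gives:

> $(\ast)$ A binomial variable with mean at least $dp/4=16k\ln n$ is less than $k$ with probability at most $\eta$.

**The proposed play.** For $s\in\{r,p/2\}$, let test $T_s$ pass with probability $1/2$ when the quality is $1$, and with probability $(s-p/2)/(1-p)$ when it is $0$. Its overall pass probability is $s$. A pass gives posterior $f$ under $T_r$ and posterior $1$ under $T_{p/2}$. In both tests, a failure gives a posterior in $[p/2,p]$.

Call one signal the *alarm*.

- Every $S_j$ with $j\ne e$ runs $T_r$, except that she runs $T_{p/2}$ if $j>e$ and $\omega_e$ is the alarm.
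- $S_e$ uses two non-alarm signals. One has probability $p/f=2r$ and posterior $f$. The other has posterior $0$.
- The receiver breaks ties in favor of $S_e$, and uniformly among the others.

Sender $S_e$ obtains $2r\le1/2$. By symmetry, each other sender obtains $(k-2r)/(n-1)\ge k/(2n)$. All posteriors are at most $f$, so $W\le kf$. By $(\ast)$, $\mathrm{OPT}\ge k(1-\eta)$. This gives the claimed ratio.

By Lemma 1, it remains to support this play by an $\varepsilon$-equilibrium for each $0<\varepsilon\le p\eta/2$. Call the last $\lceil d/2\rceil$ committers *late* and the others *early*. The continuation depends on the first deviator $S_j$.

**Case 1: $S_j$ is early.** There are $b\ge d/2$ later committers. Call one of them a *volunteer* if she commits to reveal her quality at every signal history. The receiver breaks ties in favor of volunteers, in their order of commitment. Given this rule, let the remaining senders play an $\varepsilon$-equilibrium obtained by backward induction.

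Suppose $a$ senders volunteer on the resulting path, and put $\theta=\mathbb P(\mathrm{Bin}(a,p)<k)$. A nonvolunteer is selected only if fewer than $k$ volunteers have quality $1$. So $S_j$ obtains at most $\theta$, and all nonvolunteers together obtain at most $k\theta$.

Each of the $b-a$ later nonvolunteers could have volunteered. She would then be selected whenever her quality was $1$ and fewer than $k$ preceding volunteers had quality $1$. This event has probability at least $p\theta$. Therefore
$$(b-a)(p\theta-\varepsilon)\le k\theta.$$
If $\theta>\eta$, this gives $b-a\le2k/p\le d/4$. Then $a\ge d/4$, and $(\ast)$ gives $\theta\le\eta$, a contradiction. Hence $S_j$ obtains at most $\eta\le k/(2n)$.

**Case 2: $S_j$ is late and $j\ne e$.** Call the early senders who signal after $S_e$ *guards*. There are at least $d/2$ of them, and all have made their proposed commitments. The receiver now uses a fixed priority order for ties, with $S_e$ first and $S_j$ last.

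We first construct an $\varepsilon$-best response for $S_e$ to arbitrary commitments of the other late senders. Fix a signal history $\omega_{<e}$ of positive probability. Let $h(m,x)$ be her selection probability if she sends signal $m$ and it carries posterior $x$. This does not depend on the rest of her commitment. It has three properties.

1. $h(m,1)=1$, by her priority in ties.
2. $h(m,x)=0$ for $x<p/2$, because every guard's posterior is at least $p/2$.
3. $h(m,x)\le\eta$ if $x<f$, or if $m$ is the alarm and $x<1$. Indeed, given $\omega_{\le e}$, the guards pass independently with probability at least $p/2$, so $(\ast)$ applies.

Let $\kappa$ be the supremum of $h(m,x)/x$ over all $m$ and $0<x\le1$. Her posteriors average to $p$, so any experiment earns at most $\kappa p$.

The pairs in property 3 have ratio at most $2\eta/p<1$, while every signal has ratio $1$ at $x=1$. Hence $\kappa$ is approached by pairs with $m$ not the alarm and $x\ge f$. Choose such a pair with $p\,h(m,x)/x\ge\kappa p-\varepsilon$. Let her send $m$ with probability $p/x$ and posterior $x$, and otherwise send the alarm with posterior $0$. Doing this at every history is an $\varepsilon$-best response.

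Let the senders who commit between $S_j$ and $S_e$ make $\varepsilon$-optimal choices by backward induction. Whatever they choose, at least $k$ guards pass with probability at least $1-\eta$. In that event, $S_j$ is selected only if there is no alarm and $Y_j\ge f$. The absence of an alarm implies $Y_e\ge f$. Applying Lemma 2(c) twice, with $q_i(f)\le p/f$, her payoff is at most
$$\eta+\Big(\frac pf\Big)^2=\eta+\frac k{4n}\le\frac k{2n}.$$

**Case 3: $j=e$.** The receiver keeps her original tie-breaking rule. Properties 1–3 still hold, so $\kappa\le1/f$. Hence $S_e$ cannot exceed her proposed payoff $p/f$.

No first deviation is profitable, and every later choice is $\varepsilon$-optimal. Lemma 1 completes the proof. ∎
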